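# Linear Convergence of Differentially Private Compressed Gradient Tracking Without the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies differentially private gradient tracking with compressed communication on nonconvex problems. Existing linear rates for this method require strong convexity or the Polyak–Łojasiewicz condition. We show that the privacy noise makes such conditions unnecessary. We assume Lipschitz local gradients, a global cost that is bounded below and has gradient norm at least $G$ outside a ball, a compressor whose relative error bound holds for every realization, and small constant stepsizes.

The accumulated noise adds a random linear term to the cost. Almost surely on the event that its slope is at most $G/2$, all agents converge linearly to one nondegenerate stationary point of the perturbed cost. If the state noise decays slowly enough, then outside a further event of arbitrarily small probability, the limit is a strict local minimizer and all iterates obey a geometric bound that is uniform over the cost class. No continuity of the Hessian is assumed. Our constants are at least exponential in the dimension, and we show that this is unavoidable for the method's iteration count. Infinite-horizon privacy is retained for costs that differ by a linear function.

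## I. Introduction

Many tasks in control, estimation and learning require $n$ networked agents to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. Their messages should be short and should reveal little about the costs.

Huang *et al.* [2] obtained differential privacy by masking messages with Laplace noise. Ding *et al.* [3] added geometrically decaying noise to gradient tracking. For strongly convex costs, their iterates converge linearly to the point where $\nabla f$ cancels the accumulated noise. They also showed that privacy excludes exact convergence to the solution of (1).

Building on compressed gradient tracking [4], [5], Xie *et al.* [1] proposed the private compressed algorithm PGTC for nonconvex costs. They proved sublinear convergence to a neighborhood of stationarity in general, and linear convergence to a neighborhood of the optimum under the Polyak–Łojasiewicz (P–Ł) condition. Later private methods likewise give linear rates under that condition [6] and polynomial rates without it [7], [8].

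This division looks inevitable. Gradient descent is sublinear on $x^4$, gradient trajectories of smooth functions need not converge [9], and deterministic algorithms need $\Omega(1/\zeta)$ queries to find $\zeta$-stationary points of bounded smooth functions in the plane [10]. Yet the experiments in [1] show linear convergence to a single point, even on a problem for which no P–Ł inequality is established. The authors note that their analysis does not identify this point.

We show that the accumulated noise, which determines the loss of accuracy, also produces the linear rate. Under Assumptions 1–4 and the stepsize bounds (6), and on the event that this noise has norm at most $G/2$, the contributions are as follows.

1. For every noise decay rate, PGTC almost surely converges linearly to a nondegenerate stationary point of the perturbed cost (Theorem 1). The expected number of iterations with error above $\zeta$ is $O(\log(1/\zeta))$, with an explicit constant that is exponential in $d$ (Theorem 2).
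2. If the state noise decays slowly enough, then with high probability the limit is a strict local minimizer of the perturbed cost, and a last-iterate linear bound holds uniformly over the cost class (Theorem 3). The main tool is a quantitative Morse–Sard lemma for functions with Lipschitz gradient (Lemma 2).
3. The constant in Theorem 2 cannot be polynomial in $d$, even for $C^\infty$ costs (Proposition 2).

It is classical that almost every linear perturbation removes degeneracy from sufficiently smooth or semialgebraic problems [11], [12]. Davis *et al.* [13] used this to exclude saddle points in the semialgebraic case. Theorem 1 combines the Lipschitz version of this idea with a Łojasiewicz-type argument as in [9]. That argument is only asymptotic, because the neighborhood in which it applies can be arbitrarily small. Theorems 2 and 3 overcome this obstacle.

Smoothed analyses give logarithmic complexity for zero-sum games [14] and for convex problems under Wishart perturbations [15]. Gradient descent on privately perturbed strongly convex costs is studied in [16]. Escape from saddles through noise goes back to Pemantle [17], and the compressed methods in [18], [19] achieve it for Lipschitz Hessians at polynomial rates. Our proofs borrow the measurement of near-critical values from Yomdin [20], and multiscale affine approximation from Dorronsoro [21] and Jones [22].

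Section II formulates the problem. Section III presents the results, Section IV treats the dimension, and Section V concludes. Proofs are in Appendices A–G.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. For $\mathbf x=(x_1,\dots,x_n)$, let $\bar x=\frac1n\sum_ix_i$, $\bar{\mathbf x}=(\bar x,\dots,\bar x)$ and $|\mathbf x|^2=\frac1n\sum_i\|x_i\|^2$. We write $\mathbb B(x,\varrho)$ for a closed ball, $\mathbb B_R=\mathbb B(0,R)$, and $v_d$ for the volume of $\mathbb B_1$. The law $\mathrm{Lap}_d(s)$ has independent coordinates with density $e^{-|u|/s}/(2s)$. A *dyadic* number is an integer power of $2$.

## II. Preliminaries and Problem Formulation

### A. Standard Assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** We have $f^*=\inf f>-\infty$, and there are $R,G>0$ with $\|\nabla f(x)\|\ge G$ whenever $\|x\|\ge R$.

**Remark 1.** The gradient condition keeps small linear perturbations of $f$ bounded below. It imposes no structure inside $\mathbb B_R$. If $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$, it holds for every $G$ with a suitable $R$.

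### B. Basics of Graph Theory

**Assumption 3.** The communication graph is connected, and its weight matrix $W$ is symmetric and doubly stochastic.

Let $\rho=\min\{1,1-\lambda_2(W)\}$, where $\lambda_2$ is the second largest eigenvalue. For $n=1$, let $\rho=1$.

### C. Compression Method

**Assumption 4.** For some $r>0$ and $\varphi\in(0,1]$, every realization of the compressor $\mathcal C$ satisfies

$$\|\mathcal C(z)/r-z\|^2\le(1-\varphi)\|z\|^2,\qquad z\in\mathbb R^d.\tag{2}$$

**Remark 2.** In [1], (2) is required only in expectation. Every deterministic compressor of that class satisfies Assumption 4, including Top-$k$ and norm-sign. A random one can be redrawn locally until (2) holds with $\varphi/2$ in place of $\varphi$. By Markov's inequality, each draw succeeds with probability at least $\varphi/2$. Only the accepted draw is sent.

### D. Differential Privacy

We use the adjacency underlying the infinite-horizon results of [1], [3].

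**Definition 1.** Two sets of costs are *$\delta$-adjacent* if they differ at only one agent, and there by a linear function of slope at most $\delta$. An algorithm is *$\epsilon$-differentially private* if the probability of every event determined by the infinite message sequence changes by a factor of at most $e^\epsilon$ between adjacent sets.

## III. Private Gradient Tracking with Compressed Communication

### A. Algorithm Description

We recall PGTC [1], with common parameters for all agents. Each agent starts from $x_{i,0}=x^c_{i,0}=y^c_{i,0}=0$ and $y_{i,0}=\nabla f_i(0)$. At step $k$ it draws independent noises

$$\xi_{x,i,k}\sim\mathrm{Lap}_d(s_xq^k),\qquad \xi_{y,i,k}\sim\mathrm{Lap}_d(s_yq_y^k),$$

where $s_x,s_y>0$ and $0<q_y\le q<1$. The choice in [1] is $q_y=q$. For $z\in\{x,y\}$, it sets $z^a_{i,k}=z_{i,k}+\xi_{z,i,k}$ and broadcasts $m^z_{i,k}=\mathcal C(z^a_{i,k}-z^c_{i,k})$. The updates are

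$$\hat z_{i,k}=z^c_{i,k}+m^z_{i,k},\qquad z^c_{i,k+1}=z^c_{i,k}+\alpha\,m^z_{i,k},\tag{3}$$

$$x_{i,k+1}=x^a_{i,k}+\gamma\sum_jW_{ij}(\hat x_{j,k}-\hat x_{i,k})-\eta y_{i,k},\tag{4}$$

$$y_{i,k+1}=y^a_{i,k}+\gamma\sum_jW_{ij}(\hat y_{j,k}-\hat y_{i,k})+\nabla f_i(x_{i,k+1})-\nabla f_i(x_{i,k}).\tag{5}$$

With $\beta=\gamma\rho$, we require

$$0<\alpha\le\frac1r,\qquad 0<\gamma\le\frac{\alpha r\varphi\rho}{22(1+2r)},\qquad 0<\eta\le\frac{\beta^2}{72L}.\tag{6}$$

### B. Convergence Analysis

Let $w_k=\sum_{l<k}\bar\xi_{y,l}$ and $w=\lim_k w_k$. Each coordinate of $w$ has variance $\sigma^2=2s_y^2/(n(1-q_y^2))$. Define

$$f_w(x)=f(x)+w^\top x,\qquad \Omega=\{\|w\|\le G/2\},\qquad A=\max\Big\{1,\Big(\frac{150LR}{\sigma\sqrt d}\Big)^d\Big\}.$$

Then $P(\Omega)\ge1-4d\sigma^2/G^2$. Fix any $\Delta\ge2LR^2+|\mathbf y_0|^2/L$. We measure the remaining noise by

$$\omega_k=|\boldsymbol\xi_{y,k}|+\|w-w_k\|,\qquad \nu_k=\frac{21}\beta\Big(\frac{|\boldsymbol\xi_{x,k}|}\eta+\omega_k\Big),\qquad T_k=\sum_{l\ge k}\nu_l^2,\qquad \Theta=\frac{\mathbb E\nu_0^2}{1-q^2}.$$

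**Lemma 1.** Suppose Assumptions 1, 3, 4 and (6) hold. There are $Z_k\ge L|\mathbf x_k-\bar{\mathbf x}_k|$, determined by the state at step $k$, with $Z_0\le|\mathbf y_0|$ and the following property. Put

$$g_k=\nabla f_w(\bar x_k),\qquad E_k=(\|g_k\|^2+Z_k^2)^{1/2},\qquad V_k=f_w(\bar x_k)+b_0Z_k^2,\qquad b_0=\frac{10\eta}\beta\le\frac1{7L}.$$

Then, along every trajectory,

$$\|\bar y_k-g_k\|\le Z_k+\|w-w_k\|,\qquad \|\bar x_{k+1}-\bar x_k\|\le\eta(\|g_k\|+Z_k+\nu_k),\tag{7}$$

$$Z_{k+1}\le(1-\beta/4)Z_k+2\eta L\|\bar y_k\|+2L|\boldsymbol\xi_{x,k}|+|\boldsymbol\xi_{y,k}|,\tag{8}$$

$$V_{k+1}\le V_k-\tfrac\eta4(E_k^2-\nu_k^2).\tag{9}$$

*Proof:* See Appendix A.

**Theorem 1.** Suppose Assumptions 1–4 and (6) hold. Almost surely on $\Omega$, all agents converge to a common point $x^\infty$ with $\nabla f(x^\infty)=-w$, at which $\nabla^2f$ exists and is invertible. If $\lambda$ is the smallest modulus of its eigenvalues, then

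$$\limsup_{k\to\infty}\ \max_i\|x_{i,k}-x^\infty\|^{1/k}\le\max\{q,\sqrt{1-\eta\lambda/4}\}<1.\tag{10}$$

Moreover, $P(\Omega\cap\{\lambda\le t\})\le At/L$ for all $t>0$. If $f$ is convex, this probability is also at most $2dRt/\sigma$.

*Proof:* See Appendix B.

If $\|\nabla f(x)\|\to\infty$ at infinity, letting $G\to\infty$ shows that linear convergence has probability one.

The next two results are nonasymptotic. Let $N_\zeta$ be the number of $k\ge0$ with $\|\nabla f_w(\bar x_k)\|^2+L^2|\mathbf x_k-\bar{\mathbf x}_k|^2>\zeta^2$. Let $k_\zeta$ be the least integer $k\ge0$ with $\Theta q^{2k}\le\zeta^2$.

**Theorem 2.** Suppose Assumptions 1–4 and (6) hold. For $0<\zeta<G/4$,

$$\mathbb E[N_\zeta\mathbf 1_\Omega]\le k_\zeta+2+\frac{16(4\Delta/\eta+\Theta)}{G^2}+\frac{28A}{\eta L}\Big\lceil\log_2\frac G{4\zeta}\Big\rceil.$$

*Proof:* See Appendix C.

Theorem 2 does not say when the inaccurate iterations occur. A trajectory might rest for a long time and then move far away. To exclude this, we show that $f_w$ resembles a nondegenerate quadratic near all its approximate stationary points, at all but boundedly many scales.

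**Definition 2.** Fix $\mu\in(0,L]$. A number $t>0$ is *regular* if, for every $x$ with $\|\nabla f_w(x)\|\le t$, there is a symmetric matrix $H$ with eigenvalue moduli in $[\mu,L]$ such that

$$\|\nabla f_w(y)-H(y-x)\|\le2t\quad\text{for all }y\in\mathbb B(x,22t/\mu).\tag{11}$$

**Lemma 2.** Suppose Assumptions 1 and 2 hold. Let $p\in(0,1)$, $\mu=pL/A$ and $t_*=\min\{G/4,\mu R/22\}$. There are an integer $M=M(d,A,p)$ and an event $\Omega_0\subseteq\Omega$, determined by $w$, with $P(\Omega\setminus\Omega_0)\le3p$, on which:

- $f_w$ has at most $A/p$ stationary points;
- all but at most $M$ dyadic numbers $t\le t_*$ are regular.

*Proof:* See Appendix D.

We now state the main result.

**Theorem 3.** Suppose Assumptions 1–4 and (6) hold. Let $p\in(0,1)$ and

$$1-q\le\frac{\eta Lp^2}{10^5A^2}.\tag{12}$$

There is a constant $C$, depending only on $n,d,L,R,G,\Delta,p$ and $\beta,\eta,s_x,s_y,q,q_y$, such that the following holds with probability at least $P(\Omega)-p$. The limit $x^\infty$ is a strict local minimizer of $f_w$, with $\nabla^2f(x^\infty)\succeq\frac{pL}{10A}I$, and

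$$\max_i\|x_{i,k}-x^\infty\|\le Cq^{k/2}\quad\text{for all }k\ge0.$$

On the same event, the maximum in (10) equals $q$.

*Proof:* See Appendix E.

**Remark 3.** One constant $C$ serves all costs with the given $L,R,G,\Delta$. This includes costs with flat regions, continua of stationary points, or discontinuous Hessians. The value of $C$ produced by the proof is very large and is not meant for numerical use.

### C. $\epsilon$-Differential Privacy

The privacy argument of [1], [3] extends to two decay rates.

**Proposition 1.** Suppose Assumption 1 and (6) hold and $q_y\ge1/4$. Then PGTC is $\epsilon$-differentially private for $\delta$-adjacent costs, with $\epsilon=2\sqrt d\,\delta\,(1/s_y+4\eta/s_x)$.

*Proof:* See Appendix F.

**Remark 4.** None of $\epsilon$, $A$ and the accuracy bound $\mathbb E[\|\nabla f(x^\infty)\|^2\mathbf 1_\Omega]\le d\sigma^2$ depends on $q$. Hence (12) can be met by increasing $q$ with $q_y$ fixed, without weakening the privacy or accuracy guarantees.

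### D. Proof Sketch

By (9), the method descends on $f_w$ up to a geometrically small error. At each gradient level $t$, the values that $f_w$ takes on $\{\|\nabla f_w\|\le 2t\}$ have expected measure $O(t^2)$. Each step at that level descends through a length of order $t^2$, which gives Theorem 2.

Under (12), the error is therefore comparable to the noise level $q^k$ at most times. By Lemma 2, the cost then looks like a nondegenerate quadratic. If this quadratic is positive definite, the iterates are trapped within distance $O(q^k)$ forever. Otherwise the state noise has a fixed chance of carrying them permanently below a stationary value, whatever the compressor does. There are few stationary values, so the second case is rare.

## IV. Dependence on the Dimension

**Proposition 2.** Let $n=1$ and $\mathcal C(z)=z$. For every $d\ge2$ there are a $C^\infty$ cost satisfying Assumptions 1 and 2 with $G=1$, a scale $s_y$, and an accuracy $\zeta\le2^{-d}$, such that:

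- $L,R,\Delta,1/s_y$ and $\log(1/\zeta)$ are bounded by a fixed polynomial in $d$;
- under (6), for all sufficiently small $s_x$ and $q$, we have $\mathbb E[N_\zeta\mathbf 1_\Omega]\ge1/(64\eta\zeta)$.

*Proof:* See Appendix G.

Thus $A$ in Theorem 2 cannot be replaced by a polynomial in $d$ and the other problem parameters.

## V. Conclusion

Under Assumptions 1–4 and small stepsizes, the privacy noise of PGTC yields linear convergence to a point, provided its accumulated size is at most $G/2$. Slowly decaying state noise also yields, with high probability, a local minimizer of the perturbed cost and a uniform last-iterate bound. We have not determined whether compression can produce saddle limits when (12) fails, nor the best order of $C$.

## Appendix A: The Proof of Lemma 1

Drop the index $k$ and mark step $k+1$ by a prime. Put $\kappa=1+2r$ and $\psi=\alpha r\varphi/2$. By (2) and (6),

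$$\|\mathcal C(z)-z\|\le\kappa\|z\|,\qquad \|z-\alpha\mathcal C(z)\|\le(1-\psi)\|z\|,\qquad 11\gamma\kappa\le\psi\rho\le\tfrac12 .$$

Let $a=|\mathbf x-\bar{\mathbf x}|$, $b=|\mathbf y-\bar{\mathbf y}|$, $c=|\mathbf x-\mathbf x^c|$ and $e=|\mathbf y-\mathbf y^c|$. Then $|\hat{\mathbf x}-\mathbf x|\le\kappa c+2\kappa|\boldsymbol\xi_x|$, and likewise for $\mathbf y$. Also $\|W-I\|\le2$, and $I+\gamma(W-I)$ contracts mean-zero vectors by the factor $1-\beta$. Set

$$D=2\gamma(a+\kappa c)+\eta(b+\|\bar y\|)+1.2|\boldsymbol\xi_x|.$$

From (3)–(5) we get $|\mathbf x'-\mathbf x|\le D$ and

$$\begin{aligned}
a'&\le(1-\beta)a+2\gamma\kappa c+\eta b+1.2|\boldsymbol\xi_x|,\\
c'&\le(1-\psi)c+D,\\
b'&\le(1-\beta)b+2\gamma\kappa e+LD+1.2|\boldsymbol\xi_y|,\\
e'&\le(1-\psi)e+2\gamma(b+\kappa e)+LD+1.2|\boldsymbol\xi_y|.
\end{aligned}$$

Let $X=a+\rho c/4$ and $Y=b+\rho e/4$. Since $8\gamma\kappa/\rho+2\gamma\kappa+\beta/2\le\psi$,

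$$X'\le(1-\tfrac\beta2)X+2\eta Y+\eta\|\bar y\|+1.5|\boldsymbol\xi_x|,\qquad Y'\le(1-\tfrac\beta2)Y+2LD+1.5|\boldsymbol\xi_y|,$$

and $D\le X+\eta Y+\eta\|\bar y\|+1.2|\boldsymbol\xi_x|$. Define $Z=LX+\beta Y/8$. Then $Z\ge La$ and $Z_0\le|\mathbf y_0|$. Inequality (8) follows because $2\eta L+16\eta L/\beta\le\beta/4$.

Averaging (4) and (5) gives $\bar x'=\bar x-\eta\bar y+\bar\xi_x$ and $\bar y=\frac1n\sum_i\nabla f_i(x_i)+w_k$. These identities give (7).

Put $u=\beta\nu/21$. Then $\bar x'=\bar x-\eta h$ with $\|h-g\|\le Z+u$, so smoothness yields

$$f_w(\bar x')\le f_w(\bar x)-\tfrac\eta2\|g\|^2+\eta Z^2+\eta u^2.$$

By (7) and (8), $Z'\le(1-\beta/5)Z+2\eta L\|g\|+u$. Hence

$$Z'^2\le(1-\tfrac\beta5)Z^2+\tfrac{40\eta^2L^2}\beta\|g\|^2+\tfrac{10}\beta u^2.$$

Add $b_0$ times this inequality to the bound on $f_w(\bar x')$. Since $400\eta^2L^2/\beta^2\le1/4$ and $101u^2/\beta^2\le\nu^2/4$, we obtain (9). ∎

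## Appendix B: The Proof of Theorem 1

### A. Supporting Facts

*Growth.* Following unit-speed steepest descent from $x$ for length $\|x\|-R$ shows that $f(x)\ge f^*+G(\|x\|-R)$. Thus $f$ has a minimizer in $\mathbb B_R$, so $G\le LR$ and $f(0)\le f^*+LR^2/2$.

On $\Omega$, every $x$ with $\|\nabla f_w(x)\|<G/2$ lies in $\mathbb B_R$. Also $f_w(x)\ge f^*-GR+G\|x\|/2$ for all $x$. Summing (9) therefore gives, on $\Omega$,

$$\tfrac G2\|\bar x_k\|+b_0Z_k^2+\tfrac\eta4\sum_{l<k}E_l^2\le\Delta+\tfrac\eta4T_0.\tag{13}$$

*Density.* A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ [23, Lemma 5.5]. Apply this to the coordinates of $w_k$, and note that adding an independent variable preserves a density bound. It follows that the independent coordinates of $w$ have densities at most $1/\sigma$. Since $v_d\le(2\pi e/d)^{d/2}$,

$$\sigma^{-d}v_d(36LR)^d\le A.\tag{14}$$

By Rademacher's theorem, $\nabla^2f$ exists almost everywhere. The area formula [24] states that $\int\#\{x\in S:\nabla f(x)=y\}\,dy=\int_S|\det\nabla^2f|$ for measurable $S$. Hence

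$$\mathbb E\,\#\{x\in S:\nabla f_w(x)=0\}\le\sigma^{-d}\int_S|\det\nabla^2f|.\tag{15}$$

*Noise.* The sequence $\tilde\nu_l=\frac{21}\beta(q^{-l}|\boldsymbol\xi_{x,l}|/\eta+q_y^{-l}\omega_l)$ is stationary, and $\nu_l\le q^l\tilde\nu_l$. Thus $S_k=\sum_{l\ge k}q^{2(l-k)}\tilde\nu_l^2$ is stationary, with

$$T_k\le q^{2k}S_k,\qquad\mathbb ES_k=\Theta.\tag{16}$$

### B. The Proof of Theorem 1

Apply (15) to $\mathbb B_R$, and to the set where $\nabla^2f$ is undefined or singular. Almost surely on $\Omega$, $f_w$ has finitely many stationary points, each with an invertible Hessian. Now apply (15) to the points of $\mathbb B_R$ where some eigenvalue has modulus at most $t$. There $|\det\nabla^2f|\le tL^{d-1}$, which gives the bound $At/L$.

By (13) and (7), $\bar x_k$ is bounded, $E_k\to0$ and $\bar x_{k+1}-\bar x_k\to0$. Its accumulation points form a connected set of stationary points, hence a single point $x^\infty$. Since $Z_k\to0$, all agents converge to it.

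Taylor expansion at $x^\infty$ gives, for large $k$,

$$\|\bar x_k-x^\infty\|\le2E_k/\lambda,\qquad V_k-f_w(x^\infty)\le E_k^2/\lambda.$$

Let $\Sigma_k=\sum_{l\ge k}E_l^2$. Summing (9) from $k$ onward gives $\frac\eta4(\Sigma_k-T_k)\le(\Sigma_k-\Sigma_{k+1})/\lambda$, that is,

$$\Sigma_{k+1}\le(1-\eta\lambda/4)\Sigma_k+\eta\lambda T_k/4.$$

By (16) and the Borel–Cantelli lemma, $\limsup T_k^{1/k}\le q^2$ almost surely. This proves (10).

Finally, let $f$ be convex, and let $x(w)\in\mathbb B_R$ minimize $f_w$ for $\|w\|\le G/2$. For almost every $w$ the minimizer is unique with invertible Hessian $H$. At such $w$, the map $x(\cdot)$ is continuous, hence differentiable with derivative $-H^{-1}$.

Along a line in the $j$th coordinate direction, the $j$th coordinate of $-x(w)$ is nondecreasing with range in $[-R,R]$. So $[H^{-1}]_{jj}$ integrates to at most $2R$ on that line. Thus $\mathbb E[\operatorname{tr}(H^{-1})\mathbf 1_\Omega]\le2dR/\sigma$, and Markov's inequality finishes the proof. ∎

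## Appendix C: The Proof of Theorem 2

For $t>0$, define

$$\Gamma_t=\{f_w(x)+z:\ \|\nabla f_w(x)\|\le2t,\ |z|\le t^2/L\}\subset\mathbb R.$$

Work on $\Omega$ with $t<G/4$, so that $\Gamma_t$ is compact. The function $\Psi(v)=\mathrm{Leb}(\Gamma_t\cap(-\infty,v])$ is nondecreasing and $1$-Lipschitz. If $t<E_k\le2t$, then $[V_k-\eta t^2/4,V_k]\subseteq\Gamma_t$. So (9) gives

$$\Psi(V_{k+1})\le\Psi(V_k)-\tfrac{\eta t^2}4\mathbf 1\{t<E_k\le2t\}+\tfrac\eta4\nu_k^2.$$

Summing from any $k_0$,

$$\#\{k\ge k_0:t<E_k\le2t\}\le\frac{4\,\mathrm{Leb}(\Gamma_t)}{\eta t^2}+\frac{T_{k_0}}{t^2}.\tag{17}$$

Cover $\mathbb B_R$ by at most $(3LR/t)^d$ fixed balls of radius $t/L$. A ball with center $x_0$ meets $\{\|\nabla f_w\|\le2t\}$ only if $\|\nabla f(x_0)+w\|\le3t$. By (14), the expected number of such balls is at most $A$. Each contributes to $\Gamma_t$ only values within $3.5t^2/L$ of $f_w(x_0)$. Hence

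$$\mathbb E[\mathrm{Leb}(\Gamma_t)\mathbf 1_\Omega]\le7At^2/L.$$

Apply (17) with $k_0=k_\zeta$ and $t=2^j\zeta$, for $0\le j<\lceil\log_2(G/4\zeta)\rceil$. The expected noise terms sum to at most $\sum_j4^{-j}<2$. Every remaining $k\ge k_\zeta$ with $E_k>\zeta$ has $E_k>G/4$, and (13) bounds their number by $16(4\Delta/\eta+T_0)/G^2$. Since $N_\zeta\le\#\{k:E_k>\zeta\}$, the theorem follows. ∎

## Appendix D: The Proof of Lemma 2

By (15) and Markov's inequality, there are more than $A/p$ stationary points in $\mathbb B_R$ with probability at most $p$.

Write $g=\nabla f$. For $x\in\mathbb B_R$ and $0<\varrho\le R$, call $(x,\varrho)$:

- *flat* if some symmetric $H$ with $\|H\|\le L$ satisfies $\|g(y)-g(x)-H(y-x)\|\le\mu\varrho/22$ on $\mathbb B(x,\varrho)$;
- *thin* if some unit vector $v$ satisfies $|v^\top(g(y)-g(x))|\le2\mu\varrho$ on $\mathbb B(x,\varrho)$.

Neither notion involves $w$. To a dyadic $t\le t_*$ associate the radius $\varrho=22t/\mu$.

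Suppose $\Omega$ holds, $\|g(x)+w\|\le t$, and $(x,\varrho)$ is flat but not thin. Then (11) holds. Moreover, $H$ has no eigenvalue of modulus below $\mu$, since its eigenvector would witness thinness. It remains to control thin pairs and nonflat pairs.

**(a) Thin pairs.** Apply the Vitali covering lemma [24] to the balls $\mathbb B(x,\varrho/5)$ of all thin pairs. We obtain countably many disjoint balls $\mathbb B(x_j,\varrho_j/5)$ from this family, such that each original ball meets one with $\varrho_j\ge\varrho/2$. In that case $x\in\mathbb B(x_j,\varrho_j)$. Disjointness gives $\sum_j\varrho_j^d\le(6R)^d$.

Suppose some thin pair has $\|g(x)+w\|\le\mu\varrho$. Then for some $j$, the vector $w+g(x_j)$ has norm at most $3L\varrho_j$, and its component along the thin direction of $(x_j,\varrho_j)$ has modulus at most $4\mu\varrho_j$. Using $v_{d-1}\le dv_d/2$, $4d/3\le 2^d$ and (14), this has probability at most

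$$\sigma^{-d}\sum_j8\mu\varrho_j\,v_{d-1}(3L\varrho_j)^{d-1}\le\frac\mu L\cdot\frac{4d}3\,\sigma^{-d}v_d(18LR)^d\le\frac{\mu A}L=p.$$

**(b) Nonflat pairs.** Let $\phi$ be a smooth probability density supported in $\mathbb B_1$, and let $\phi_s=s^{-d}\phi(\cdot/s)$. Put $\Phi_s=(\mathbf 1_{\mathbb B_{3R}}\nabla^2f)*\phi_s$. This matrix is symmetric, has norm at most $L$, and is $C_dL/s$-Lipschitz for some $C_d\ge1$. For $s\le R$ it is the derivative of $g*\phi_s$ on $\mathbb B_{2R}$. Also $\|g*\phi_s-g\|\le Ls$.

Let $\vartheta=p/(22A(3+C_d))$, and consider $\varrho\le\vartheta R$. Suppose $\|\Phi_{\vartheta\varrho}-\Phi_{\varrho/\vartheta}\|\le\vartheta L$ on $\mathbb B(x,\varrho)$. With $H=\Phi_{\varrho/\vartheta}(x)$, integration along segments gives

$$\|g(y)-g(x)-H(y-x)\|\le(3+C_d)\vartheta L\varrho=\mu\varrho/22,$$

so $(x,\varrho)$ is flat.

For a nonflat pair, the Lipschitz bound therefore gives $\|\Phi_{\vartheta\varrho}-\Phi_{\varrho/\vartheta}\|\ge\vartheta L/2$ on a ball of radius $\vartheta^2\varrho/(4C_d)$ inside $\mathbb B(x,2\varrho)$. Consequently

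$$\int_{\mathbb B(x,2\varrho)}\|\Phi_{\vartheta\varrho}-\Phi_{\varrho/\vartheta}\|^2\ge c(d,\vartheta)L^2\varrho^d.$$

At frequency $\theta$, we have $|\hat\phi(\vartheta\varrho\theta)-\hat\phi(\varrho\theta/\vartheta)|\le C(d,\vartheta)\min\{\varrho\|\theta\|,(\varrho\|\theta\|)^{-1}\}$. Our radii form a geometric sequence of ratio $2$, so Plancherel's theorem gives

$$\sum_\varrho\int\|\Phi_{\vartheta\varrho}-\Phi_{\varrho/\vartheta}\|^2\le C'(d,\vartheta)L^2R^d.$$

Let $\mathcal N_\varrho$ be a maximal set of nonflat centers at mutual distance greater than $4\varrho$. The last two displays give $\sum_{\varrho\le\vartheta R}\#\mathcal N_\varrho\,\varrho^d\le C''(d,\vartheta)R^d$.

If a nonflat pair has $\|g(x)+w\|\le t$, then $\|g(x')+w\|\le5L\varrho$ for some $x'\in\mathcal N_\varrho$. The expected number of radii at which this happens is thus at most $C''A$. With probability at least $1-p$, there are at most $C''A/p$ of them. Adding the at most $1+\log_2(1/\vartheta)$ radii in $(\vartheta R,R]$ defines $M$. ∎

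## Appendix E: The Proof of Theorem 3

Call a number *uniform* if it depends only on the parameters listed in the theorem. Apply Lemma 2 with $p'=p/5$, so that $\mu=p'L/A$. Put $N=A/p'$ and $\tau_k=(50\Theta/p')^{1/2}q^k$.

The maximal ergodic inequality for a nonnegative stationary sequence states that $P(\sup_K\frac1K\sum_{k<K}S_k>a)\le\mathbb ES_0/a$. So, outside an event of probability at most $p'$,

$$\sum_{k<K}S_k\le K\tau_0^2/50\quad\text{for all }K\ge1.\tag{18}$$

We use two consequences of (11). First, integration gives

$$\big|f_w(y)-f_w(x)-\tfrac12(y-x)^\top H(y-x)\big|\le2t\|y-x\|\quad\text{on }\mathbb B(x,22t/\mu).\tag{19}$$

Second, $y\mapsto y-H^{-1}\nabla f_w(y)$ maps $\mathbb B(x,2t/\mu)$ into itself. By Brouwer's theorem, that ball contains a stationary point $x^*$. Then $\|H(x^*-x)\|\le2t$, so $\|\nabla f_w\|\le4t$ on the segment from $x$ to $x^*$. Hence

$$|f_w(x)-f_w(x^*)|\le8t^2/\mu.\tag{20}$$

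**(a) The error usually matches the noise.** Call $k$ *quiet* if $E_k\le\tau_k$ and $T_k\le\tau_k^2$. We show that on $\Omega_0$ and (18), at most $0.3K+K_1$ times $k<K$ are not quiet, with $K_1$ uniform.

By (16) and (18), at most $K/50$ of these times have $T_k>\tau_k^2$. Let $\underline t$ be the largest dyadic number not exceeding $\min\{\tau_0,2^{-M}t_*\}$. By (13) and (18), the number of times with $E_k>\underline t$ is uniformly bounded.

Every other $k<K$ with $E_k>\tau_k$ has $t<E_k\le2t$ for a dyadic $t$ with $\tau_K<2t\le\underline t$. There are at most $1+K\log_2(1/q)$ such $t$. Let $k(t)$ be the first index with $\tau_{k(t)}<2t$, so that $k(t)\le k<K$. Since $q\ge1/2$, the map $t\mapsto k(t)$ is injective. Apply (17) with $k_0=k(t)$. The noise terms total at most $\sum_t4S_{k(t)}/\tau_0^2\le4K/50$.

If $2t$ is regular, (20) gives $\mathrm{Leb}(\Gamma_t)\le66Nt^2/\mu$. The first term of (17) is then at most $\Lambda=264N/(\eta\mu)$. By (12),

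$$\Lambda\log_2(1/q)\le2\Lambda(1-q)\le1/5.$$

If $2t$ is not regular, one of $4t,\dots,2^{M+1}t$ is. Since $\Gamma_t$ increases with $t$, the first term is then at most $4^M\Lambda$. This case occurs for at most $M$ values of $t$. Adding the bounds proves the claim.

Now let $t_k$ be the dyadic number with $\tau_k\le t_k<2\tau_k$. Call $k$ *regular* if $t_k\le t_*$ and $t_k$ is regular. On $\Omega_0$, the number of irregular times is uniformly bounded. At a regular time with $E_k\le\tau_k$, (11) holds with $x=\bar x_k$ and $t=t_k$. We use this notation in (b) and (c).

**(b) A positive definite $H$ traps the iterates.** Call a quiet regular time *trapping* if (11) holds with some $H\succeq\mu I$. At such a time, (9) gives $V_l\le f_w(x)+t^2/\mu$ for all $l\ge k$.

By (19), on $\mathbb B(x,22t/\mu)$ we have $f_w\ge f_w(x)-2t^2/\mu$. On the same ball, $f_w(y)>f_w(x)+t^2/\mu$ once $\|y-x\|\ge5t/\mu$.

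Suppose $l\ge k$ and $\|\bar x_l-x\|\le5t/\mu$. Then $b_0Z_l^2\le3t^2/\mu$, $\|g_l\|\le6Lt/\mu$ and $\nu_l\le t$. By (7) and $\eta L\le1/72$, the next step has length at most $t/\mu$. The bound on $V_{l+1}$ then forces $\|\bar x_{l+1}-x\|\le5t/\mu$. By induction, for a uniform $C_1$,

$$\|x^\infty-\bar x_k\|\le5t_k/\mu,\qquad\max_i\|x_{i,l}-x^\infty\|\le C_1q^k\quad\text{for all }l\ge k.\tag{21}$$

**(c) Negative curvature is met rarely.** Let $\mathcal F_k$ be generated by the entire sequence of $y$-noises and all other randomness before step $k$. Let $T_k^x$ and $T_k^y$ be the versions of $T_k$ in which only the $x$-noises or only the $y$-noises are kept.

Call $k$ a *saddle time* if it is regular, $E_k\le\tau_k$, $T^y_k\le\tau_k^2$, and (11) holds with some $H$ having an eigenvalue $-\ell\le-\mu$. This event belongs to $\mathcal F_k$. Call a saddle time an *escape* if

$$V_l\le f_w(x)-17t^2/\mu\quad\text{for all }l\ge k+m,\qquad m=\lceil20/(\eta\mu)\rceil.$$

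By (20), each escape has a stationary value within $8t^2/\mu$ of $f_w(x)$. An escape at least $m$ steps later has a strictly smaller such value. So on $\Omega_0$ there are at most $mN$ escapes.

We claim that, given $\mathcal F_k$, a saddle time is an escape with probability at least a uniform $c_0>0$. Let $v$ be a unit eigenvector for $-\ell$, and put

$$z_j=x+j\eta tv,\qquad \varrho=m\eta t\in[20t/\mu,21t/\mu],\qquad Q=\ell\varrho\ge20t.$$

Consider the event that, for $0\le j<m$ and every agent $i$,

$$\|\xi_{x,i,k+j}-u_j\|\le\eta t,\qquad u_j=z_{j+1}-\bar x_{k+j}+\eta\bar y_{k+j}.\tag{22}$$

We show by induction that (22) gives $\|\bar x_{k+j}-z_j\|\le\eta t$ and $Z_{k+j}\le Q$ for $j\le m$. The first bound is immediate from the averaged update. Given both bounds at $j$, (11) yields $\|g_{k+j}\|\le Q+3t$. Also $\omega_{k+j}\le\beta t/21$, so

$$\|\bar y_{k+j}\|\le2.2Q,\qquad|\boldsymbol\xi_{x,k+j}|\le\eta(3t+2.2Q).$$

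Then (8) and $\eta L\le\beta/72$ give

$$Z_{k+j+1}\le(1-\tfrac\beta4)Q+\tfrac{2.2\beta}{18}Q+\beta(\tfrac1{12}+\tfrac1{21})t\le Q.$$

Each $u_j$ is $\mathcal F_{k+j}$-measurable and, along this event, has norm at most $\eta t(2+47L/\mu)$. The ratio of $t$ to the noise scale $s_xq^{k+j}$ lies between positive uniform constants. So (22) has conditional probability at least a uniform $c_1>0$.

On (22), we have $f_w(\bar x_{k+m})\le f_w(z_m)+1.2Q\eta t\le f_w(z_m)+t\varrho$ and $b_0Z_{k+m}^2\le\ell\varrho^2/7$. By (19),

$$V_{k+m}\le f_w(x)-\tfrac5{14}\ell\varrho^2+3t\varrho\le f_w(x)-\tfrac15\ell\varrho^2\le f_w(x)-80t^2/\mu.$$

The variable $T^x_{k+m}$ is independent of $\mathcal F_{k+m}$ and has mean at most $\Theta q^{2k}\le t^2/2$. With probability at least $1/2$ it is at most $t^2$, and then $T_{k+m}\le4t^2$. By (9), $V$ subsequently rises by at most $\eta t^2\le t^2/\mu$. This proves the claim with $c_0=c_1/2$.

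Since $\Omega_0\in\mathcal F_0$, summing over $k$ bounds the expected number of saddle times on $\Omega_0$ by $mN/c_0$. Outside a further event of probability at most $p'$, there are at most $mN/(c_0p')$ of them.

**(d) Conclusion.** We have discarded probability at most $5p'=p$ from $\Omega$. Every quiet regular time is a trapping time or a saddle time. Thus at most $0.3K+K_2$ times $k<K$ are not trapping, with $K_2$ uniform.

For $K>5(K_2+1)$, the interval $[K/2,K)$ contains a trapping time, and (21) gives $\max_i\|x_{i,K}-x^\infty\|\le C_1q^{K/2}$. Smaller $K$ are covered by (13) and (18) after enlarging the constant.

Finally, take any unit vector $v$ and a trapping time $k$, and set $s=8t_k/\mu$. Applying (11) at $x^\infty$ and $x^\infty+sv$ gives

$$v^\top\big(\nabla f(x^\infty+sv)-\nabla f(x^\infty)\big)\ge\mu s-4t_k=\mu s/2.$$

Letting $k\to\infty$ along trapping times yields $\nabla^2f(x^\infty)\succeq\frac\mu2I=\frac{pL}{10A}I$. So $x^\infty$ is a strict local minimizer of $f_w$, and (12) gives $\sqrt{1-\eta\lambda/4}\le q$. ∎

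## Appendix F: The Proof of Proposition 1

Give the observer all $x^a_{i,k}$ and $y^a_{i,k}$ in addition to the messages. Given these variables and the past, the law of the messages does not depend on the costs. Given past observations, $(x^a_{i,k},y^a_{i,k})$ has a Laplace density centered at $(x_{i,k},y_{i,k})$, and this center is determined by those observations and $f_i$.

Fix the observations, and let $\tilde x_k,\tilde y_k$ be the differences between the centers for two adjacent costs. Then $\tilde x_0=0$ and $\|\tilde y_0\|\le\delta$. By (4) and (5),

$$\tilde x_{k+1}=-\eta\tilde y_k,\qquad\|\tilde y_{k+1}\|\le L(\|\tilde x_{k+1}\|+\|\tilde x_k\|).$$

Since $\eta L\le1/72$, induction gives $\|\tilde y_k\|\le\delta8^{-k}$. On every finite horizon, the log-likelihood ratio is therefore at most

$$\sqrt d\,\delta\sum_{k\ge0}8^{-k}\Big(\frac1{s_yq_y^k}+\frac\eta{s_xq^{k+1}}\Big)\le\epsilon.$$

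The monotone class theorem extends the privacy inequality to all events. ∎

## Appendix G: The Proof of Proposition 2

The cost below makes gradient descent record successive binary digits of one coordinate of $w$ and cancel them. The remaining slope is exponentially small.

**(a) Construction.** Let $m=d-1$, $s=1/(400\sqrt m)$, $s_y=s/\sqrt2$ and $\zeta=s2^{-d-1}$. Fix smooth functions on $\mathbb R$ as follows:

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and has $\chi'\le2$;
- $b(z)=\chi(z-2)-\chi(-z-2)$;
- $h\ge0$ is supported in $[-2,2]$ and has $h'=3$ on $[-1,1]$;
- $U$ is even, with $U'(z)=z$ on $[0,\frac12]$, $U'\le1$ on $[0,1]$, $U'\le-2-\max|h'|$ on $[1,5]$, and $U'=2$ on $[6,\infty)$.

Write $x=(u,z_1,\dots,z_m)$. Put $P_i=4\sum_{j<i}b(z_j)$, $e_1=1$, and $e_i=\chi(|z_{i-1}|-3)$ for $i>1$. For $|u|\le4m+4$, define

$$f(x)=\sum_iU(z_i)-\sum_ie_i\sum_\pm\chi\big(\pm(u-P_i)-3\big)h(\pm z_i)+su\sum_i2^{-i}b(z_i).$$

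For larger $|u|$, continue the factor $u$ in the last term smoothly so that it is constant beyond $\pm(4m+5)$. Also add a smooth function of $u$ that vanishes for $|u|\le4m+4$ and has slope $\pm2$ beyond $\pm(4m+5)$.

Then $\nabla f(0)=0$, and Assumptions 1 and 2 hold with $G=1$ and $L,R$ polynomial in $d$. Along the trajectory below, each partial derivative is bounded by an absolute constant. We take $L$ large enough that each coordinate moves by at most $0.01$ per step.

**(b) Gradient descent.** Let $w=(w^0,\dots,w^m)\sim\mathrm{Lap}_d(s_y)$. Consider the event

$$|w^0|\le s,\qquad\operatorname{dist}(w^0,s2^{1-m}\mathbb Z)\ge2\zeta,\qquad\|(w^1,\dots,w^m)\|\le0.01.$$

It has probability at least $0.17\cdot\frac{15}{16}>\frac17$. On this event, run gradient descent on $f_w$ from $0$ with stepsize $\eta$.

We show that it passes through stages $i=1,\dots,m$. Stage $i$ begins with $|z_j|\ge4$ for $j<i$, $|z_j|\le\frac12$ for $j\ge i$, $|u-P_i|\le2$, and

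$$2\zeta\le|r_i|\le s2^{1-i},\qquad r_i=w^0+s\sum_{j<i}2^{-j}\operatorname{sign}z_j.$$

These conditions hold initially. By symmetry assume $r_i<0$, and put $a=u-P_i$. During the stage, each $z_j$ with $j\ne i$ is driven only by $U'(z_j)+w^j$, so it stays in its stated range.

*While $z_i<1$,* we have

$$-\partial_uf_w=|r_i|+\chi'(a-3)h(z_i)\ge2\zeta,\qquad-\partial_{z_i}f_w=3\chi(a-3)-U'(z_i)-w^i.$$

So $a$ increases, $z_i\ge-\frac12$ throughout, and $z_i\le\frac12$ until $a$ exceeds $3$. Once $a\ge4$, each step raises $z_i$ by at least $\eta$ and $a$ by at most $\eta s$. This phase therefore ends with $a\in[3,4.1]$.

*While $1\le z_i<4$ and $a\in[2,6]$,* the coupling term of index $i+1$ vanishes together with its gradient. Indeed, either $z_i\le3$ or $|u-P_{i+1}|\le2$. Thus

$$-\partial_{z_i}f_w\ge2-0.01-s(4i+2)2^{1-i}\ge1,$$

and this phase lasts at most $4/\eta$ steps. The force on $u$ is a nonnegative term that vanishes for $a\ge4$, plus a term of size at most $2s$. Hence $a$ stays in $[2.9,4.2]$. Stage $i+1$ then begins, with $r_{i+1}=r_i+s2^{-i}$.

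Throughout these stages, $\|\nabla f_w\|\ge2\zeta$. In stage $m$, the coordinate $u$ must travel a distance of at least $1$ in steps of length $\eta|r_m|\le8\eta\zeta$. This takes at least $1/(8\eta\zeta)$ steps.

**(c) Passing to PGTC.** For $n=1$, PGTC reads $x_{k+1}=x_k+\xi_{x,k}-\eta(\nabla f(x_k)+w_k)$. Couple the noises by scaling and let $s_x,q\to0$. On every finite horizon, $(x_k)_{k\ge1}$ converges almost surely to the trajectory in (b). So for small $s_x$ and $q$, both $\Omega$ and $N_\zeta\ge1/(8\eta\zeta)$ hold with probability at least $1/8$. ∎
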